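# How far the QDE-based Grüss bound can be improved: a sharp logarithmic loss, a critical value, and the exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Egozcue, Fuentes García, Wong and Zitikis bounded $\mathbf{Cov}[X,\beta(Y)]$ using a coefficient that tests $X$ only against the events $\{Y>y\}$, as in quadrant dependence in expectation (QDE). We ask how far their Grüss factor can be reduced towards Hölder's product of the $p$th and $q$th central norms, where $1<p<\infty$ and $1/p+1/q=1$. With their coefficient unchanged, the reduction is impossible. It becomes possible for monotone $\beta$ when the coefficient is maximized over transformations of $X$. If this maximum is $\delta$, then the best multiplier of Hölder's product is asymptotic to
$$q^{-1}\big(p\max\{q,2\}\big)^{1/p}\,\delta\,(\log(1/\delta))^{1/p}$$
as $\delta\to0$. For $p\ne2$, the multiplier is less than $1$ exactly when $\delta$ is below an explicit critical value $\delta_p<1$. Its distance from $1$ is then of order $(\delta_p-\delta)^{3/2}$. All lower bounds come from positively quadrant dependent pairs.

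**Keywords and phrases:** Grüss's inequality, covariance bound, quadrant dependence in expectation, central moments, mixing coefficient, Cheeger's inequality.

## 1. Introduction

Grüss's inequality [5] bounds a covariance by the ranges of two random variables, and Hössjer and Sjölander [6] give sharp versions when the means are also known. These bounds ignore dependence. Egozcue et al. [3] took it into account in two ways. Write
$$\mathbf A_k[Z]=\|Z-\mathbf EZ\|_k,\qquad \tau_y(Y)=\mathbf 1\{Y>y\},$$
and let $p,q\in(1,\infty)$ be conjugate. Their Theorem 5.1 is the QDE-based bound
$$|\mathbf{Cov}[X,\beta(Y)]|\le \mathbf D_p[X,Y]\;\mathbf A_p[X]\int\mathbf A_q[\tau_y(Y)]\,d|\beta|(y),\tag{1.1}$$
where
$$\mathbf D_p[X,Y]=\sup_y\frac{|\mathbf{Cov}[X,\tau_y(Y)]|}{\mathbf A_p[X]\,\mathbf A_q[\tau_y(Y)]}.$$
Their Theorem 7.1 is the regression-based bound
$$|\mathbf{Cov}[X,\beta(Y)]|\le \mathbf\Delta_p[X,Y]\;\mathbf A_p[X]\,\mathbf A_q[\beta(Y)],\tag{1.2}$$
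where $\mathbf\Delta_p[X,Y]=\mathbf A_p\big[\mathbf E[X|Y]\big]/\mathbf A_p[X]$.

The first bound has the smaller dependence coefficient, by Hölder's inequality. The second has the smaller Grüss factor, by Minkowski's inequality. Indeed, the integral in (1.1) can diverge while $\mathbf A_q[\beta(Y)]$ is finite. This paper determines what it costs to combine threshold tests with the factor in (1.2), both under weak dependence and near the point where the tests stop giving information.

The closest earlier results concern mixing coefficients. Bradley and Bryc [1] compared covariances of indicators with those of general variables, at the price of a logarithm. Bradley, Bryc and Janson [2] showed that inequalities of this kind are essentially sharp in order. We therefore do not claim the logarithmic loss itself as new.

For $p=2$, Peyre [10] proved the following optimal result. If all correlations between events of two $\sigma$-fields are at most $t$ in absolute value, then their maximal correlation is at most $t(1-\log t)$. Under strong dependence, the standard tool is Cheeger's inequality [7], whose gap is quadratic.

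We find the best asymptotic constant in our problem for every $p$. It improves by a factor $\sqrt2$ on what Peyre's theorem yields at $p=2$, and its formula changes at that value of $p$. For $p\neq2$ we also find the exact critical value, and show that the quadratic gap is replaced by one of exponent $3/2$. We do not determine the best multiplier at intermediate values of $\delta$, or the best constants in the $3/2$ law.

Section 2 states the problem. Section 3 relates it to the central moments of indicators. Section 4 treats weak dependence, and Section 5 supplies the examples showing that the result is optimal. Section 6 treats the critical value.

## 2. Formulation of the problem

All variables are assumed to have the moments that appear, and ratios with zero denominator are omitted from suprema. An indicator with mean $v$ has $q$th absolute central moment
$$\kappa_q(v)=v(1-v)^q+(1-v)v^q.$$
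We shall use $\kappa_q(v)=\kappa_q(1-v)\le1$ and
$$\max\{v(1-v)^q,\;2^{1-q}v(1-v)\}\le\kappa_q(v)\le v(1+v^{q-1}).\tag{2.1}$$

No function that tends to zero with $\mathbf D_p$ can replace $\mathbf\Delta_p$ in (1.2), even for bounded comonotone variables.

**Example 2.1.** Let $V$ be uniform on $(0,1)$, let $X=Y=\max\{V,a\}^{-1/p}$, and let $\beta(y)=y_+^{p-1}$. The means of $X$ and $\beta(Y)$ stay bounded as $a\to0$, while
$$\mathbf E[X^p]=\mathbf E[\beta(Y)^q]=\mathbf E[X\beta(Y)]=1+\log(1/a).$$
Hence $\mathbf{Cov}[X,\beta(Y)]/(\mathbf A_p[X]\mathbf A_q[\beta(Y)])\to1$. However,
$$0\le\mathbf{Cov}[X,\mathbf 1\{V<v\}]\le q\min\{v^{1/q},1-v\},$$
so (2.1) gives $\mathbf D_p[X,Y]\le2q/\mathbf A_p[X]\to0$.

The marginal distribution of $X$ hides the dependence in this example. We remove that effect as follows.

**Definition 2.1.** Let $\mathbf D_p^*[X,Y]=\sup_\alpha\mathbf D_p[\alpha(X),Y]$, the supremum being over Borel functions $\alpha$.

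This coefficient lies in $[0,1]$ and vanishes under independence. It equals $\mathbf D_p[X,Y]$ when $X$ takes two values, since every $\alpha(X)$ is then affine in $X$.

**Problem 2.1.** Describe the smallest non-decreasing function $\Lambda_p$ on $[0,1]$ such that
$$|\mathbf{Cov}[X,\beta(Y)]|\le\Lambda_p\big(\mathbf D_p^*[X,Y]\big)\,\mathbf A_p[X]\,\mathbf A_q[\beta(Y)]\tag{2.2}$$
for all pairs $(X,Y)$ and all monotone $\beta$.

Bound (2.2) has the form requested in Problem 2.1 of [3]. It remains valid with $\alpha(X)$ in place of $X$ in the covariance and the central norm, because transforming $X$ cannot increase $\mathbf D_p^*$.

**Note 2.1.** Monotonicity cannot be dropped. Let $Y$ be uniform on $(-1,1)$ and let $X=\beta(Y)=\mathbf 1\{|Y|<a\}$. As $a\to0$, we have $\mathbf D_p^*[X,Y]=O(a^{1/q})$, although Hölder's bound is asymptotically attained. Corollary 4.1 handles arbitrary $\beta$ by testing more events.

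## 3. Threshold events and central moments

Put $\mathbf M_q[Z]=\min_c\|Z-c\|_q$. The dual of the mean-zero subspace of $L^p$ is $L^q$ modulo constants. Therefore
$$\sup_\alpha\frac{|\mathbf{Cov}[\alpha(X),W]|}{\mathbf A_p[\alpha(X)]}=\mathbf M_q\big[\mathbf E[W|X]\big].\tag{3.1}$$
It follows that $\mathbf D_p^*[X,W]\le\delta$ if and only if
$$\mathbf M_q\big[\mathbf P[B|X]\big]\le\delta\,\kappa_q(\mathbf P[B])^{1/q}\tag{3.2}$$
for every event $B=\{W>s\}$.

Inequality (3.2) is preserved by complements and monotone limits. It thus extends to all events saying that $W$ lies in a half-line. In particular, monotone transformations of $W$ cannot increase $\mathbf D_p^*$, and
$$\Lambda_p(\delta)=\sup\Big\{\mathbf M_q\big[\mathbf E[W|X]\big]:\ \mathbf EW=0,\ \mathbf E|W|^q=1,\ \mathbf D_p^*[X,W]\le\delta\Big\}.\tag{3.3}$$
When bounding (3.3) from above, we may assume that $W$ takes finitely many values. To see this, approximate $W$ in $L^q$ by non-decreasing simple functions of $W$ and standardize.

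Next let $\mathbf P[B]=v\in(0,1)$. Taking $X=W=\mathbf 1_B$ in (3.1) gives
$$\mathbf M_q[\mathbf 1_B]=r(v)\,\kappa_q(v)^{1/q},\qquad r(v)=\frac{v(1-v)}{\kappa_p(v)^{1/p}\,\kappa_q(v)^{1/q}}.\tag{3.4}$$
So $r(v)$ is the score that a perfectly predictable event receives in $\mathbf D_p^*$. Define
$$\delta_p=\min_{0<v<1}r(v).$$
The reciprocal of $\delta_p$ is the known norm of the centering operator on $L^p(0,1)$; see Franchetti [4] and Móri [9]. We have $\delta_2=1$ and, for instance, $\delta_4=\delta_{4/3}\approx0.825$. We need to know that the minimum is non-degenerate.

**Proposition 3.1.** *Let $p\ne2$. Then $\delta_p<1$, and the minimum is attained at exactly two points, $v_p\in(0,1/2)$ and $1-v_p$. If $d(v)$ is the distance from $v$ to these two points, then*
$$r(v)-\delta_p\asymp d(v)^2\qquad(0<v<1).\tag{3.5}$$

Here and below, the constants implicit in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $p$.

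**Proof.** The function $r$ is symmetric in $p$ and $q$, so assume $a=p-1>1$. With $v=e^x/(2\cosh x)$,
$$f(x):=-\log r(v)=\tfrac1p\log\cosh(ax)+\tfrac1q\log\cosh(x/a)-\log\cosh x.$$
This function is even, and $f(0)=f(\infty)=0$. Differentiating and putting $x=ay$ gives
$$2p\cosh x\,\cosh(ax)\cosh(x/a)\,f'(x)=F(y),$$
where
$$F(y)=(a+1)\sinh(m_2y)+a\sinh(m_3y)-\sinh(m_1y),$$
$$m_1=a^2+a-1,\qquad m_2=a^2-a+1,\qquad m_3=a^2-a-1.$$
Note that $m_1>m_2>|m_3|$. For odd $n$, the coefficient of $y^n$ in $F$ has the sign of
$$e_n=a+1+a(m_3/m_2)^n-(m_1/m_2)^n.$$
We have $m_2e_1=2(a-1)^2(a+1)>0$ and $e_n\to-\infty$. Along odd $n$, the sequence is decreasing if $m_3\ge0$ and concave if $m_3<0$. Hence it changes sign once.

If $n_0$ is the last index with $e_{n_0}>0$, then $y^{-n_0}F(y)$ has a strictly negative derivative on $(0,\infty)$. It is positive near zero and negative for large $y$. Thus $f$ has a unique positive critical point, which is a maximum with $f''<0$. Since $r(0+)=r(1-)=1$, compactness gives (3.5). ∎

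We also need a standard convexity estimate. Set
$$h(w)=|w|^{q/2}\operatorname{sign}(w),\qquad \mathcal B(w,z)=|w|^q-|z|^q-q|z|^{q-1}\operatorname{sign}(z)(w-z).$$
Then
$$\mathcal B(w,z)\asymp(h(w)-h(z))^2.\tag{3.6}$$
For $z=0$ the two sides agree. Otherwise homogeneity and symmetry reduce the claim to $z=1$. The ratio of the two sides is then positive and continuous for $w\ne1$. It tends to $2(q-1)/q$ as $w\to1$, and to $1$ as $|w|\to\infty$.

## 4. The best bound under weak dependence

**Theorem 4.1.** *For every $p\in(1,\infty)$,*
$$\lim_{\delta\downarrow0}\frac{\Lambda_p(\delta)}{\delta\,(\log(1/\delta))^{1/p}}=c_p:=\begin{cases}(pq)^{1/p}/q&\text{when }p\le2,\\[2pt](2p)^{1/p}/q&\text{when }p\ge2.\end{cases}$$
*The limit is unchanged if Problem 2.1 is restricted to positively quadrant dependent (PQD) pairs with two-valued $X$.*

**Note 4.1.** For the restricted pairs, $\mathbf D_p^*$ is the original coefficient $\mathbf D_p$. The two formulas reflect different extremal pairs. When $p<2$, the variable $X$ indicates a rare event linked to one tail of $Y$. When $p>2$, it is a fair coin linked to both tails.

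**Corollary 4.1.** *Suppose that the supremum defining $\mathbf D_p^*$ is taken over all events in $\sigma(Y)$, and that all Borel $\beta$ are allowed in (2.2). The best multiplier is then still asymptotic to $c_p\delta(\log(1/\delta))^{1/p}$ as $\delta\downarrow0$.*

**Proof.** For the upper bound, apply Theorem 4.1 to $(X,\beta(Y))$. For the lower bound, use the examples of Section 5, whose coefficients do not increase when all events are allowed; see (5.1). ∎

**Note 4.2.** In the setting of Corollary 4.1 with $p=2$, take two copies of $Y$ that are conditionally independent given $X$. Their event correlations are at most $\delta^2$, so Peyre's theorem gives the multiplier $\delta\sqrt{1+2\log(1/\delta)}$. The best multiplier is asymptotic to $\delta\sqrt{\log(1/\delta)}$.

To prove the theorem, we first show that the centering constant in (3.2) can be made comparable to $\mathbf P[B]$ at almost no cost.

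**Proposition 4.1.** *Let $0\le H\le1$, $\mathbf EH=v$ and $\mathbf M_q[H]\le n$, where $n>0$. For every $\varepsilon\in(0,1)$ there is $c\in[0,2v/\varepsilon]$ such that*
$$\|H-c\|_q\le(1+3\varepsilon^{1/q})\,n.$$

**Proof.** The minimizing constant $c_0$ satisfies $0\le c_0\le v+n$. If $v>\varepsilon n$, take $c=c_0$.

Otherwise take $c=0$. We have $c_0\le2n$ and $\mathbf P[H>n]\le\varepsilon$. Splitting according to whether $H>n$ gives
$$\|H\|_q\le\big(n+2n\varepsilon^{1/q}\big)+(n^{q-1}v)^{1/q}\le(1+3\varepsilon^{1/q})\,n.\qquad∎$$

**Proof of Theorem 4.1.** We prove the upper bound here. Section 5 gives the lower bound.

Fix $\varepsilon\in(0,1/3)$, let $0<\delta<1$, and put $L=\log(1/\delta)$. Let $(X,W)$ be as in (3.3), with $W$ finite-valued. For $s>0$ define
$$H_s^\pm=\mathbf P[\pm W>s\,|\,X],\qquad v_s^\pm=\mathbf EH_s^\pm\le s^{-q}.$$
Choose $c_s^\pm$ by Proposition 4.1 with $n=\delta\kappa_q(v_s^\pm)^{1/q}$, taking $c_s^\pm=0$ if $v_s^\pm=0$. These can be chosen as step functions of $s$. Put $\psi_s^\pm=H_s^\pm-c_s^\pm$.

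Up to an additive constant, $\mathbf E[W|X]=\int_0^\infty(\psi_s^+-\psi_s^-)\,ds$. The part with $s\le1/\varepsilon$ has $L^q$ norm at most $8\delta/\varepsilon$. It remains to estimate
$$R=\int_{1/\varepsilon}^\infty(\psi_s^+-\psi_s^-)\,ds.$$
Introduce
$$Q=\int_{1/\varepsilon}^\infty\big(|\psi_s^+|^q+|\psi_s^-|^q\big)s^{q-1}\,ds,\qquad \Xi=\mathbf E\big[|W|^q\,\big|\,X\big].$$
We have $\mathbf E\Xi=1$ and $\int_0^\infty(v_s^++v_s^-)s^{q-1}ds=1/q$. Also $v_s^\pm\le\varepsilon^q$ for $s\ge1/\varepsilon$. Hence (2.1) gives
$$\mathbf EQ\le(1+3\varepsilon^{1/q})^q\,(1+\varepsilon^{q(q-1)})\,\delta^q/q.\tag{4.1}$$

Consider an outcome at which
$$R>\delta\,(1+\Xi/\varepsilon)^{1/q}.\tag{4.2}$$
Three parts of the integral defining $R$ contribute at most $\varepsilon R$ each:

- The part of $\int\psi_s^+ds$ with $s<\varepsilon R$, because $\psi_s^+\le1$.
- The part of $\int\psi_s^+ds$ with $s>\delta^{-p}R$. Since $\psi_s^+\le H_s^+$ and $p(q-1)=q$, it is at most
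$$(\delta^{-p}R)^{1-q}\int_0^\infty H_s^+s^{q-1}ds\le\delta^qR^{1-q}\,\Xi\le\varepsilon R.$$
- The part of $\int(-\psi_s^-)\,ds$ with $s>KR^{1-p}$, where $K=K(p,\varepsilon)\ge1$ is large enough. Indeed, $-\psi_s^-\le c_s^-\le2s^{-q}/\varepsilon$ and $(p-1)(q-1)=1$, so this part is at most $2K^{1-q}R/(\varepsilon(q-1))$.

Consequently,
$$(1-3\varepsilon)R\le\int_{I^+}|\psi_s^+|\,ds+\int_{I^-}|\psi_s^-|\,ds,\tag{4.3}$$
where the possibly empty intervals are
$$I^+=\big[\max\{1/\varepsilon,\varepsilon R\},\,\delta^{-p}R\big],\qquad I^-=\big[1/\varepsilon,\,KR^{1-p}\big].$$

We now bound their lengths in the measure $ds/s$. If $R\ge1$, these lengths are at most $pL+\log(1/\varepsilon)$ and $\log K$. If $R<1$, then (4.2) gives $R=\delta^\theta$ with $0<\theta<1$, and the lengths are at most $(p-\theta)L$ and $\theta(p-1)L+\log K$. In both cases their sum is at most
$$\lambda=\max\{p,2p-2\}\,L+\log(K/\varepsilon).$$
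Hölder's inequality applied to (4.3) yields $(1-3\varepsilon)R\le\lambda^{1/p}Q^{1/q}$.

The same argument applies to $-R$ with the signs interchanged. Therefore, at every outcome,
$$|R|\le\frac{\lambda^{1/p}Q^{1/q}}{1-3\varepsilon}+\delta(1+\Xi/\varepsilon)^{1/q}.$$
Take $L^q$ norms and use (4.1). The resulting estimate is uniform in $(X,W)$. Letting $\delta\to0$ and then $\varepsilon\to0$, we obtain
$$\limsup_{\delta\downarrow0}\frac{\Lambda_p(\delta)}{\delta L^{1/p}}\le\max\{p,2p-2\}^{1/p}q^{-1/q}=c_p.\qquad∎$$

## 5. Examples of pairs that attain the logarithmic loss

In both examples $V$ is uniform on $(0,1)$, $Y=1-V$, and $X\in\{0,1\}$ satisfies $\mathbf P[X=1|V=v]=m(v)$ with $m$ non-increasing. Such a pair is PQD. With $\Phi(v)=\mathbf{Cov}[X,\mathbf 1\{V\le v\}]$, we have
$$\mathbf D_p^*[X,Y]=\mathbf D_p[X,Y]=\sup_v\frac{\Phi(v)}{\mathbf A_p[X]\,\kappa_q(v)^{1/q}}.$$
Since $m$ is monotone, every $B\in\sigma(Y)$ of probability $v$ satisfies
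$$-\Phi(1-v)\le\mathbf{Cov}[X,\mathbf 1_B]\le\Phi(v).\tag{5.1}$$
Asymptotic statements below refer to $\theta\downarrow0$.

**Example 5.1 (one tail).** Put $u=\theta^{q+1}$ and $a=\theta^pu$, and define
$$m(v)=\frac{\theta u^{1/p}}q\max\{v,a\}^{-1/p}\,\mathbf 1\{v\le\theta\}.$$
Then $m\le1/q$ and $\mathbf P[X=1]=u(1-\theta^p/p)$, so $\mathbf A_p[X]\sim u^{1/p}$.

For $v\le\theta$ we have $\Phi(v)\le\theta u^{1/p}v^{1/q}$. For $v\ge\theta$,
$$\Phi(v)\le(1-v)u\le(1-v)\,\theta u^{1/p}v^{1/q}.$$
Since $\kappa_q(v)^{1/q}\ge v^{1/q}(1-v)$, it follows that $\mathbf D_p^*[X,Y]\le(1+o(1))\theta$.

Let $W=m(V)^{p-1}$, a non-decreasing function of $Y$, and let $J=\int_0^1m^p$. Hölder's inequality on $[0,\theta]$ gives $\mathbf EW\le\theta^{1/p}J^{1/q}$ and $\mathbf EX\le\theta^{1/q}J^{1/p}$. Hence
$$\mathbf{Cov}[X,W]\ge(1-\theta)J,\qquad\mathbf A_q[W]\le(1+\theta^{1/p})J^{1/q}.$$
Also
$$J\ge u(\theta/q)^p\log(\theta/a)=u(\theta/q)^p(p+q)\log(1/\theta).$$
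As $p+q=pq$, we conclude that
$$\frac{\mathbf{Cov}[X,W]}{\mathbf A_p[X]\mathbf A_q[W]}\ge(1-o(1))\,\frac\theta q\,\big(pq\log(1/\theta)\big)^{1/p}.$$

**Example 5.2 (two tails).** Put $b=1/\log(1/\theta)$, and define
$$k(v)=\frac\theta q\max\{v,\theta^p\}^{-1/p}\,\mathbf 1\{v\le b\},\qquad m(v)=\frac{1+k(v)-k(1-v)}2.$$
We have $k\le1/q$ and $\mathbf P[X=1]=\mathbf A_p[X]=1/2$.

The function $\Phi$ is symmetric about $1/2$. For $v\le1/2$ and small $\theta$,
$$\Phi(v)\le\tfrac\theta2\min\{v,b\}^{1/q},\qquad\kappa_q(v)\ge v(1-v)^q\ge\min\{v,b\}(1-b)^q.$$
The last inequality holds because $v(1-v)^q$ is unimodal and $b\le2^{-q-1}$. Thus $\mathbf D_p^*[X,Y]\le\theta/(1-b)$.

Let $W=k(V)^{p-1}-k(1-V)^{p-1}$ and $J=\int_0^1k^p$. Then $W$ is non-decreasing in $Y$, $\mathbf{Cov}[X,W]=J$, and $\mathbf A_q[W]=(2J)^{1/q}$. Since $J\ge(\theta/q)^p\log(b/\theta^p)$,
$$\frac{\mathbf{Cov}[X,W]}{\mathbf A_p[X]\mathbf A_q[W]}=(2J)^{1/p}\ge(1-o(1))\,\frac\theta q\,\big(2p\log(1/\theta)\big)^{1/p}.$$

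To obtain the lower bound in Theorem 4.1, use the first example when $p\le2$ and the second when $p\ge2$. Take $\theta=(1-\eta)\delta$, let $\delta\to0$, and then let $\eta\to0$.

## 6. The critical value and the exponent 3/2

We now find when the threshold tests improve on Hölder's inequality at all, and by how much.

**Theorem 6.1.** *Let $p\in(1,\infty)$ with $p\ne2$. Then $\Lambda_p(\delta)=1$ for $\delta_p\le\delta\le1$, and*
$$1-\Lambda_p(\delta)\asymp(\delta_p-\delta)^{3/2}\qquad(0\le\delta<\delta_p).\tag{6.1}$$
*Both statements remain true if Problem 2.1 is restricted to PQD pairs taking finitely many values.*

The following family gives the lower bounds on $\Lambda_p$.

**Example 6.1.** Let $N$ be a large integer and let $\mu\ge0$ satisfy $2N\mu<1-2v_p$. Put $w_j=|j/N|^{2/q}\operatorname{sign}(j)$ for $|j|\le N$, so that $h(w_j)=j/N$. Define $(X,W)$ as follows:

- With probability $v_p$ each, $(X,W)$ equals $(N,1)$ or $(-N,-1)$.
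- For each $-N\le j<N$, we have $X=j+\frac12$ with probability $\mu$. In this case $W$ is equally likely to be $w_j$ or $w_{j+1}$.
- With the remaining probability, $(X,W)=(0,0)$.

The variable $W$ is stochastically increasing in $X$, so the pair is PQD. Its law is symmetric about the origin. Hence $\mathbf EW=0$ and $\mathbf M_q[\mathbf E[W|X]]=\|\mathbf E[W|X]\|_q$.

Each event $B=\{W>w_j\}$ with $-N\le j<N$ has a probability $v$ with $d(v)\le N\mu$. Its conditional probability given $X$ equals $\mathbf 1_B$, except on $\{X=j+\frac12\}$, where it equals $1/2$. By strict convexity,
$$\gamma=\min_{0\le c\le1}\Big\{\tfrac12c^q+\tfrac12(1-c)^q-|\tfrac12-c|^q\Big\}>0.$$
Using the constant $c$ that is optimal for $\mathbf 1_B$, we get
$$\mathbf M_q[\mathbf P[B|X]]^q\le\mathbf M_q[\mathbf 1_B]^q-\gamma\mu.$$
Now (3.4), (3.5) and $\kappa_q\le1$ give, for some $C=C(p)>0$,
$$\mathbf D_p^*[X,W]^q\le\delta_p^q+CN^2\mu^2-\gamma\mu.\tag{6.2}$$

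On $\{X=j+\frac12\}$, the gap in the conditional Jensen inequality is at most $\mathbf E[\mathcal B(W,w_j)|X]$, which is $\lesssim N^{-2}$ by (3.6). Elsewhere the gap is zero. Therefore
$$\mathbf E|W|^q-\mathbf E\big|\mathbf E[W|X]\big|^q\lesssim\mu/N,\qquad\text{while}\quad\mathbf E|W|^q\ge2v_p.\tag{6.3}$$

Taking $\mu=0$ shows that $\Lambda_p(\delta_p)=1$. Taking $\mu=\gamma/(2CN^2)$ shows that, for some $c=c(p)>0$ and all large $N$,
$$1-\Lambda_p(\delta_p-cN^{-2})\lesssim N^{-3}.\tag{6.4}$$

**Proof of Theorem 6.1.** Put $\varepsilon=\delta_p-\delta$. Hölder's inequality gives $\Lambda_p\le1$, so Example 6.1 settles the case $\varepsilon\le0$. For small $\varepsilon>0$, choose the largest $N$ with $cN^{-2}\ge\varepsilon$ in (6.4). This gives $1-\Lambda_p(\delta)\lesssim\varepsilon^{3/2}$, which extends to the remaining $\varepsilon>0$ by enlarging the constant.

For the reverse inequality, let $(X,W)$ be as in (3.3), with $W$ finite-valued. Put $T=h(W)$, let $T'$ be a conditionally independent copy of $T$ given $X$, and set $\mathcal E=\mathbf E(T-T')^2$. By (3.6),
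$$1-\big\|\mathbf E[W|X]\big\|_q^q=\mathbf E\,\mathcal B\big(W,\mathbf E[W|X]\big)\gtrsim\mathbf E\,\mathbf{Var}[T|X]=\mathcal E/2.\tag{6.5}$$
Moreover, $\mathbf E\,\mathcal B(W,z)=1+(q-1)|z|^q\ge1$ for every $z$. Thus (3.6) also gives
$$\inf_t\mathbf E(T-t)^2\gtrsim1.\tag{6.6}$$
It suffices to prove $\mathcal E\gtrsim\varepsilon^{3/2}$. We use the co-area argument behind Cheeger's inequality [7], separately at each scale, in the spirit of Lovász and Kannan [8].

*Step 1: every threshold is crossed with some probability.* Let $B=\{T>s\}$, $v=\mathbf P[B]\in(0,1)$ and $H=\mathbf P[B|X]$. Let $c\in[0,1]$ minimize $\|H-c\|_q$. The function
$$x\mapsto x(1-c)^q+(1-x)c^q-|x-c|^q$$
vanishes at $0$ and $1$ and is $(q+1)$-Lipschitz on $[0,1]$. It is therefore at most $2(q+1)x(1-x)$ there. Substituting $x=H$ and taking expectations, we obtain
$$2(q+1)\,\mathbf E[H(1-H)]\ge\mathbf M_q[\mathbf 1_B]^q-\mathbf M_q[H]^q\ge\kappa_q(v)\big(r(v)^q-\delta^q\big).$$
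Since $r(v)^q-\delta^q\ge\delta_p^{q-1}(r(v)-\delta)$, bounds (2.1) and (3.5) imply
$$\mathbf P[T>s\ge T']=\mathbf E[H(1-H)]\gtrsim v(1-v)\big(\varepsilon+d(v)^2\big).\tag{6.7}$$
The same estimate holds with $(-T,-T')$ in place of $(T,T')$.

*Step 2: the central quantiles.* Let $g(v)=\inf\{s:\mathbf P[T>s]\le v\}$ and $\eta=v_p/2$. Cut $[\eta,1-\eta]$ at $1/2$ and at the points where $d(v)=2^k\sqrt\varepsilon$, $k=0,1,\dots$. Give a resulting interval class $0$ if $d\le\sqrt\varepsilon$ on it, and class $k\ge1$ if $2^{k-1}\sqrt\varepsilon\le d\le2^k\sqrt\varepsilon$ on it. There are at most four intervals of class $k$, each of length at most $2^{k+1}\sqrt\varepsilon$.

For such an interval $J=[v_1,v_2]$, let $T_J$ and $T_J'$ be $T$ and $T'$ clipped to $[g(v_2),g(v_1)]$. Put
$$\Delta_J=g(v_1)-g(v_2),\qquad\mathcal E_J=\mathbf E(T_J-T_J')^2.$$
We have $\sum_J\mathcal E_J\le\mathcal E$, because $\sum_J|T_J-T_J'|\le|T-T'|$.

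Suppose that $J$ has class $k$ and $\Delta_J>0$. If $g(v_2)\le s<g(v_1)$, then $\mathbf P[T>s]\in J$. Integrating (6.7) over these $s$ gives
$$\mathbf E|T_J-T_J'|\ge2\ell\Delta_J,\qquad\ell\asymp4^k\varepsilon.$$
The event that $T$ or $T'$ lies strictly between $g(v_2)$ and $g(v_1)$ has probability at most $2|J|$. Outside it, $|T_J-T_J'|$ is either $0$ or $\Delta_J$. By the Cauchy–Schwarz inequality,
$$2\ell\Delta_J\le\sqrt{2|J|\,\mathcal E_J}+\mathcal E_J/\Delta_J.$$
One of the two terms on the right is at least $\ell\Delta_J$. Hence
$$\Delta_J^2\le\Big(\frac{2|J|}{\ell^2}+\frac1\ell\Big)\mathcal E_J\lesssim4^{-k}\varepsilon^{-3/2}\,\mathcal E_J.$$
Summing the $\Delta_J$ and applying Cauchy–Schwarz once more, we get
$$\big(g(\eta)-g(1-\eta)\big)^2\lesssim\varepsilon^{-3/2}\,\mathcal E.\tag{6.8}$$

*Step 3: the tails.* Put $S=(T-g(\eta))_+$, and define $S'$ likewise. For $s\ge0$, the probability $v=\mathbf P[S>s]$ is at most $\eta$, so $d(v)\ge\eta$. Thus (6.7) gives $\mathbf P[S>s\ge S']\gtrsim\mathbf P[S>s]$. Integration against $2s\,ds$ yields
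$$\mathbf ES^2\lesssim\mathbf E|S^2-S'^2|\le2\sqrt{\mathcal E\;\mathbf ES^2},$$
and so $\mathbf ES^2\lesssim\mathcal E$. The same argument applies to $(g(1-\eta)-T)_+$.

Combining both tails with (6.8) gives $\mathbf E(T-g(\eta))^2\lesssim\varepsilon^{-3/2}\mathcal E$. By (6.6), $\mathcal E\gtrsim\varepsilon^{3/2}$. Finally, (6.5) and the inequality $1-x\ge(1-x^q)/q$ on $[0,1]$ give
$$1-\mathbf M_q\big[\mathbf E[W|X]\big]\ge1-\big\|\mathbf E[W|X]\big\|_q\gtrsim\varepsilon^{3/2}.$$
Taking the supremum in (3.3) proves (6.1). ∎

**Note 6.1.** The restriction $p\ne2$ is necessary. When $p=2$ we have $r\equiv1$, so the term $d(v)^2$ is absent from (6.7). Step 3, applied at the median, then gives the usual Cheeger estimate $1-\Lambda_2(\delta)\gtrsim(1-\delta)^2$. Example 6.1 with $1/4$ in place of $v_p$ and $\mu=1/(8N)$ shows that this order is correct. The exponent $3/2$ for all other $p$ comes from the quadratic minimum in Proposition 3.1.
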